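# A short proof of the rotation and scaling bias in high dimensional principal component scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component scores can be informative in high dimensions even when the estimated directions are inconsistent. For a fixed sample size and leading variances proportional to the dimension $d$, Jung (2022) showed that the sample and prediction scores differ from the true scores by a common rotation and by reciprocal scalings. We give a short, self-contained proof. The new observation is treated as one more column of the Gram matrix, so that one use of Chebyshev's inequality suffices and no asymptotic theory of the directions is needed. The remainder for the sample scores improves from $O_p(d^{-1/4})$ to $O_p(d^{-1/2})$. We also identify a rate condition on the average noise variance that the original statement tacitly requires, and show how to dispense with it.

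## 1. Introduction

Principal component analysis is routinely applied to data with many more variables than observations. The estimated directions are then typically inconsistent (Jung & Marron, 2009; Jung, Sen & Marron, 2012). What enters a plot, a regression or a classifier, however, is the projection of the data onto these directions. The projections of the training data are the *sample scores*, and those of a new observation are the *prediction scores*.

Theorem 1 of Jung (2022) describes both when the sample size $n$ is fixed, the dimension $d$ grows, and $m$ population variances are proportional to $d$. The first $m$ sample scores are rotated and stretched copies of the true scores. The prediction scores undergo the same rotation and the reciprocal scaling. Beyond the $m$th component, the sample scores are $O_p(d^{1/2})$ and the prediction scores are $O_p(1)$.

The original proof expands the new observation along all $d$ population directions, and must therefore control the inner product of each of them with each sample direction. In this paper we avoid these inner products. Every score is a function of the inner products among the $n+1$ observations, and one variance bound controls all of those. The four assertions of the theorem can then be read from a single pair of formulas, valid for signal and noise components alike.

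Section 2 states the theorem and the two lemmas behind it. Section 3 records a consequence for bias adjustment, and Section 4 compares the two proofs. The whole proof of the theorem is Section S1. Its only outside ingredients are Chebyshev's inequality, Weyl's inequality and standard matrix factorizations.

Several earlier works are closely related. The rotation and scaling of sample scores were found by Hellton & Thoresen (2017) and Jung, Lee & Ahn (2018). Shrinkage of prediction scores for growing $n$ was studied by Lee, Zou & Wright (2010). The limit of the training Gram matrix comes from Hall, Marron & Neeman (2005) and Jung et al. (2012), and its fluctuations from Jung et al. (2018). Recently, Bernstein et al. (2026) used that matrix to obtain almost sure limits for errors in the directions, and Nakayama (2026) used it to obtain sub-Gaussian eigenvalue bounds. Computing a new point's scores from inner products goes back to Gower (1968) and is standard in kernel methods (Schölkopf, Smola & Müller, 1998). Our Lemma 2 is a form of the theorem of Davis & Kahan (1970), and its proof follows Yu, Wang & Samworth (2015). These tools are all known. What we add is *i)* a route to the full theorem that bypasses the expansion of the directions and the conditional variance lemma of Jung (2022), and *ii)* a sharper form of its remainder terms.

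## 2. Asymptotic behavior of the scores

### 2.1. Model and assumptions

Let $\mathcal X=[X_1,\dots,X_n]$ be the $d\times n$ training matrix, and let $X_*$ be an independent new observation. Their common covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ and orthonormal eigenvectors $u_1,\dots,u_d$, all of which may depend on $d$. Write

$$
X_j=\sum_{i=1}^d\lambda_i^{1/2}z_{ij}u_i,\qquad j\in\{1,\dots,n,*\}.
$$

The assumptions are those of Jung (2022).

- **(A1)** $\lambda_i=\sigma_i^2d$ for $i\le m$, with constants $\sigma_1\ge\dots\ge\sigma_m>0$.
- **(A2)** $\tau_d^2:=d^{-1}\sum_{i=m+1}^d\lambda_i$ converges to some $\tau^2\in(0,\infty)$.
- **(A3)** For some finite $B$, $\limsup_{d\to\infty}\lambda_i<B$ whenever $i>m$.
- **(A4)** The variables $z_{ij}$, $i=1,2,\dots$, $j\in\{1,\dots,n,*\}$, are independent, with mean $0$, variance $1$ and fourth moments bounded by a constant $K$.

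Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. An $O_p$ bound holds *on an event* if it holds after multiplication by the indicator of that event.

### 2.2. Sample and prediction scores

The scaled true scores of the leading components are the $m\times n$ matrix and the $m$-vector

$$
W_1=(\sigma_iz_{ij})_{i\le m,\ j\le n},\qquad W_*=(\sigma_iz_{i*})_{i\le m}.
$$

Neither depends on $d$. For $d\ge n$, take any singular value decomposition

$$
d^{-1/2}\mathcal X=\sum_{k=1}^n\mu_k^{1/2}\hat u_k\hat v_k^{\mathsf T},\qquad \mu_1\ge\dots\ge\mu_n\ge0. \tag{1}
$$

Then $\hat u_k$ is the $k$th sample principal component direction. The $k$th sample scores and prediction score are

$$
\hat w_k=(\hat w_{k1},\dots,\hat w_{kn})^{\mathsf T}=\mathcal X^{\mathsf T}\hat u_k,\qquad \hat w_{k*}=\hat u_k^{\mathsf T}X_*.
$$

Collect the first $m$ of them in $\widehat W_1=d^{-1/2}[\hat w_1,\dots,\hat w_m]^{\mathsf T}$ and $\widehat W_*=d^{-1/2}(\hat w_{1*},\dots,\hat w_{m*})^{\mathsf T}$.

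Let $G=d^{-1}\mathcal X^{\mathsf T}\mathcal X$ be the scaled Gram matrix, and let $G_*=d^{-1}\mathcal X^{\mathsf T}X_*$ be the extra column contributed by $X_*$. By (1), the eigenpairs of $G$ are $(\mu_k,\hat v_k)$, and whenever $\mu_k>0$,

$$
d^{-1/2}\hat w_k=\mu_k^{1/2}\,\hat v_k,\qquad d^{-1/2}\hat w_{k*}=\mu_k^{-1/2}\,\hat v_k^{\mathsf T}G_*. \tag{2}
$$

### 2.3. Main results

Let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $W_1^{\mathsf T}W_1$. The first $m$ are the eigenvalues of $\mathcal W=W_1W_1^{\mathsf T}$, and the rest are zero. The scaling matrix of Jung (2022) and its finite-$d$ version are

$$
S=\operatorname{diag}(\rho_1,\dots,\rho_m),\qquad S_d=\operatorname{diag}(\rho_{1,d},\dots,\rho_{m,d}),
$$

where $\rho_k=(1+\tau^2/\ell_k)^{1/2}$ and $\rho_{k,d}=(1+\tau_d^2/\ell_k)^{1/2}$. They are defined exactly when $\mathcal W$ is nonsingular.

**Theorem 1.** *Suppose that (A1)–(A4) hold, that $n>m\ge0$ are fixed, and that $d\to\infty$.*

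*(i) On the event that $S$ is defined, orthonormal eigenvectors $R=[r_1,\dots,r_m]$ with $\mathcal Wr_k=\ell_kr_k$ can be chosen for each $d$ so that*

$$
\widehat W_1=S_dR^{\mathsf T}W_1+O_p(d^{-1/2}), \tag{3}
$$

$$
\widehat W_*=S_d^{-1}R^{\mathsf T}W_*+O_p(d^{-1/2}). \tag{4}
$$

*Both relations also hold with $S$ in place of $S_d$ and with remainder $O_p(d^{-1/2}+|\tau_d^2-\tau^2|)$.*

*(ii) For $m<k\le n$ and $1\le j\le n$,*

$$
\hat w_{kj}=O_p(d^{1/2}),\qquad \hat w_{k*}=O_p(1). \tag{5}
$$

Two remarks relate this statement to the original one.

*Remark 1.* If the eigenvalues of $\mathcal W$ are distinct, the only choice in $R$ is the sign of each column. Equivalently, one may fix $R$ in advance and choose the signs of the $\hat u_k$. This convention is implicit in Jung (2022), since reversing $\hat u_k$ reverses the $k$th scores. Condition (A4) also permits ties among the eigenvalues. The theorem covers them, with a choice of basis in place of a choice of sign.

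*Remark 2.* Jung (2022) states (3) and (4) with $S$, and with remainders $O_p(d^{-1/4})$ and $O_p(d^{-1/2})$ respectively. Theorem 1 gives that statement, with a better first remainder, as soon as

$$
\tau_d^2-\tau^2=O(d^{-1/2}). \tag{6}
$$

This holds in the spike model simulated there, where $\tau_d^2=1-2/d$. It does not follow from (A1)–(A4): take normal scores, $m=1$, $\lambda_1=d$ and $\lambda_2=\dots=\lambda_d=1+1/\log d$. Section S2 shows that for $m\ge1$ the original statement itself implies (6). That statement therefore fails in this example, and Theorem 1 yields it in every model in which it is true.

The proof rests on two lemmas. The first is its only probabilistic estimate.

**Lemma 1.** *Under the assumptions of Theorem 1,*

$$
G=W_1^{\mathsf T}W_1+\tau_d^2I_n+O_p(d^{-1/2}),\qquad G_*=W_1^{\mathsf T}W_*+O_p(d^{-1/2}).
$$

The second is deterministic.

**Lemma 2.** *Let $A$ and $\Delta$ be symmetric $n\times n$ matrices, and let $t\in\mathbb R$. Suppose that $A$ has eigenvalues $\ell_1\ge\dots\ge\ell_n$, any two unequal ones being at least $\gamma>0$ apart. Let $A+tI_n+\Delta$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$ and corresponding orthonormal eigenvectors $\hat v_1,\dots,\hat v_n$. Then there are orthonormal vectors $g_1,\dots,g_n$ such that, for every $k$,*

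$$
Ag_k=\ell_kg_k,\qquad |\mu_k-\ell_k-t|\le\|\Delta\|,\qquad \|\hat v_k-g_k\|\le2^{3/2}\|\Delta\|/\gamma .
$$

Together with (2), the lemmas explain the bias. Noise accumulates only in the inner product of an observation with itself. It thus raises each eigenvalue of $G$ by $\tau_d^2$, and leaves the eigenspaces and the column $G_*$ essentially unchanged. The raised eigenvalue enters the sample scores with exponent $1/2$ and the prediction scores with exponent $-1/2$, which makes the two scalings reciprocal.

## 3. Bias-adjusted scores

Jung (2022) estimates the scaling by $\tilde S=\operatorname{diag}(\tilde\rho_1,\dots,\tilde\rho_m)$, where

$$
\tilde\tau^2=\frac1{n-m}\sum_{k=m+1}^n\mu_k,\qquad \tilde\rho_k=\Big(1+\frac{\tilde\tau^2}{\mu_k-\tilde\tau^2}\Big)^{1/2},
$$

and proves consistency. This estimator tracks $S_d$, so the adjusted scores attain the rate $d^{-1/2}$ whether or not (6) holds.

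**Corollary 1.** *In the setting of Theorem 1(i),*

$$
\tilde S^{-1}\widehat W_1=R^{\mathsf T}W_1+O_p(d^{-1/2}),\qquad \tilde S\,\widehat W_*=R^{\mathsf T}W_*+O_p(d^{-1/2}).
$$

## 4. Discussion

The proof in Jung (2022) has three parts.

1. It imports expansions of the sample eigenvalues and right singular vectors from the supplement of Jung et al. (2018).
2. It imports, from the same source, expansions of the inner products $\hat u_k^{\mathsf T}u_i$.
3. It computes the limiting conditional variance of $\sum_{i>m}\lambda_i^{1/2}z_{i*}\hat u_k^{\mathsf T}u_i$. This requires the conditional second moments of $d-m$ inner products, a passage from $O_p$ remainders to expectations, and a separate argument for $k>m$, where no limiting eigenvector is singled out.

Lemmas 1 and 2 prove the first part from scratch, and the other two are no longer needed. They are replaced by the estimate for $G_*$, which is the same calculation as for an off-diagonal entry of $G$. No moment of a sample eigenvector is taken. The noise components need no separate estimate, because each of their vectors $g_k$ satisfies $W_1g_k=0$. The longer route does address the value of the limiting variance in the third part, which is not asserted in the theorem and which we do not derive.

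## Supplementary Materials

### S1. Proofs of Lemmas 1 and 2 and Theorem 1

*Proof of Lemma 1.* For $j,j'\in\{1,\dots,n,*\}$, orthonormality of the $u_i$ and (A1) give

$$
d^{-1}X_j^{\mathsf T}X_{j'}=\sum_{i=1}^m\sigma_i^2z_{ij}z_{ij'}+d^{-1}\sum_{i=m+1}^d\lambda_iz_{ij}z_{ij'}.
$$

For $j\le n$, the first term is the corresponding entry of $W_1^{\mathsf T}W_1$ or $W_1^{\mathsf T}W_*$. The second has mean $\tau_d^2$ if $j=j'$, and mean $0$ otherwise. Its summands are independent, $\mathrm E(z_{ij}^2z_{ij'}^2)\le K$, and $\lambda_i\le\lambda_{m+1}<B$ for large $d$. Its variance is thus at most $KB^2/d$, and Chebyshev's inequality completes the proof. ∎

*Proof of Lemma 2.* Weyl's inequality says that the $k$th largest eigenvalues of two symmetric matrices differ by at most the norm of their difference. This gives $|\mu_k-\ell_k-t|\le\|\Delta\|$. Let $P_k$ be the orthogonal projection onto the kernel of $A-\ell_kI_n$. The nonzero eigenvalues of $A-\ell_kI_n$ have modulus at least $\gamma$, so

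$$
\gamma\|\hat v_k-P_k\hat v_k\|\le\|(A-\ell_kI_n)\hat v_k\|=\|(\mu_k-\ell_k-t)\hat v_k-\Delta\hat v_k\|\le2\|\Delta\|. \tag{S1.1}
$$

It remains to orient the eigenvectors. Fix an eigenvalue of $A$. Let the columns of $V$ be an orthonormal basis of its eigenspace, and let $\hat V$ consist of the $\hat v_k$ for which $\ell_k$ equals this eigenvalue. Write $V^{\mathsf T}\hat V=QH$ in polar form, with $Q$ orthogonal and $H$ positive semidefinite, and take the columns of $VQ$ as the corresponding $g_k$. (For a simple eigenvalue, this just picks the sign that makes $g_k^{\mathsf T}\hat v_k\ge0$.) Since $H=(VQ)^{\mathsf T}\hat V$ has its eigenvalues in $[0,1]$,

$$
g_k^{\mathsf T}\hat v_k=H_{kk}\ge(H^2)_{kk}=\|P_k\hat v_k\|^2.
$$

Hence $\|\hat v_k-g_k\|^2\le2-2\|P_k\hat v_k\|^2=2\|\hat v_k-P_k\hat v_k\|^2$, and (S1.1) gives the claim. ∎

*Proof of Theorem 1.* Write $a\approx b$ for $a-b=O_p(d^{-1/2})$. Apply Lemma 2 with $A=W_1^{\mathsf T}W_1$, $t=\tau_d^2$ and $\Delta=G-A-tI_n$. Lemma 1 gives $\Delta\approx0$. Since $A$ does not depend on $d$, we may take for $\gamma$ one positive random variable for all $d$, and then $1/\gamma=O_p(1)$. Therefore

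$$
\mu_k\approx\ell_k+\tau_d^2,\qquad \hat v_k\approx g_k\qquad(k=1,\dots,n). \tag{S1.2}
$$

With probability tending to one, $\mu_k$ and $\ell_k+\tau_d^2$ both lie in $[\tau^2/2,\infty)$, where $x^{1/2}$ and $x^{-1/2}$ are Lipschitz. Substitute (S1.2) and $G_*\approx W_1^{\mathsf T}W_*$ into (2). All factors are $O_p(1)$, so for every $k\le n$,

$$
d^{-1/2}\hat w_k\approx(\ell_k+\tau_d^2)^{1/2}g_k,\qquad
d^{-1/2}\hat w_{k*}\approx(\ell_k+\tau_d^2)^{-1/2}(W_1g_k)^{\mathsf T}W_*. \tag{S1.3}
$$

If $k>m$, then $\|W_1g_k\|^2=\ell_k=0$. The right sides of (S1.3) are $\tau_dg_k$ and $0$, which proves (5).

If $\mathcal W$ is nonsingular, put $r_k=\ell_k^{-1/2}W_1g_k$ for $k\le m$. These vectors are orthonormal and satisfy $W_1^{\mathsf T}r_k=\ell_k^{1/2}g_k$ and $\mathcal Wr_k=\ell_kr_k$. The right sides of (S1.3) are then $\rho_{k,d}W_1^{\mathsf T}r_k$ and $\rho_{k,d}^{-1}r_k^{\mathsf T}W_*$, which proves (3) and (4). The version with $S$ follows because $\rho_k,\rho_{k,d}\ge1$ implies

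$$
|\rho_{k,d}^{-1}-\rho_k^{-1}|\le|\rho_{k,d}-\rho_k|\le|\tau_d^2-\tau^2|/(2\ell_k),
$$

and $\ell_k$ does not depend on $d$. ∎

### S2. Proof of the claim in Remark 2

Let $m\ge1$ and let $S$ be defined almost surely. Suppose that $\widehat W_*=S^{-1}R^{\mathsf T}W_*+O_p(d^{-1/2})$ for some choice of the eigenvector matrix $R$. Put

$$
f(t)=W_*^{\mathsf T}\mathcal W(\mathcal W+tI_m)^{-1}W_*.
$$

For every choice of $R$, we have $\|S^{-1}R^{\mathsf T}W_*\|^2=f(\tau^2)$ and $\|S_d^{-1}R^{\mathsf T}W_*\|^2=f(\tau_d^2)$. Comparison with (4) gives

$$
(\tau_d^2-\tau^2)\{f'(\tau^2)+o_p(1)\}=f(\tau_d^2)-f(\tau^2)=O_p(d^{-1/2}).
$$

The derivative $f'(\tau^2)=-W_*^{\mathsf T}\mathcal W(\mathcal W+\tau^2I_m)^{-2}W_*$ is nonzero on the event $W_*\ne0$, which has positive probability. The deterministic sequence $d^{1/2}(\tau_d^2-\tau^2)$ must therefore be bounded, which is (6). ∎

### S3. Proof of Corollary 1

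By (S1.2), $\tilde\tau^2\approx\tau_d^2$ and $\mu_k-\tilde\tau^2\approx\ell_k$. For $k\le m$, the variable $\ell_k$ is positive on the event considered and does not depend on $d$. Hence $\tilde S\approx S_d$ and $\tilde S^{-1}\approx S_d^{-1}$ on that event. Multiply (3) by $\tilde S^{-1}$ and (4) by $\tilde S$. ∎
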